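# Tail Latency in Sequential Binary Classification: Two LLMs Are Not Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker queries large language models (LLMs) one at a time until the posterior error probability of a binary classification is at most $\alpha$. Outputs are conditionally independent and response times are sub-Gaussian. Li et al. (2026) proved that, under a power penalty on waiting time, two LLMs from any fixed pool are asymptotically optimal as $\alpha\to0$. We show that this principle does not extend to the far tail of the waiting time, and we quantify the loss.

Consider the shortest deadline that can be met with probability $1-\alpha^q$, where $q>0$ is fixed. To leading order, the best pair of LLMs can need a deadline longer than that of the whole pool by a worst-case factor of exactly $1+1/\max\{1+q,2q\}$. The factor is $3/2$ when late answers and wrong answers have the same tolerance, and it tends to $2$ as $q\to0$. No fixed number of LLMs removes the loss: with $k\ge2$ models, the worst-case factor is $1+\Theta(1/(k+q))$.

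For an exponential waiting penalty, we find the growth exponent of the optimal cost at every penalty rate. For each $M\ge3$ and small $\varepsilon>0$, we construct a fixed pool of $M$ LLMs whose optimal cost is at most $\alpha^{-\varepsilon-o(1)}$, but at least $\alpha^{-1/2+\varepsilon+o(1)}$ once any one model is removed. The exponent $1/2$ is best possible.

## 1. Introduction

A service that combines several LLMs usually promises both accuracy and speed. The speed promise often takes the form of a deadline that may be missed only rarely. If a late verdict is as useless as a wrong one, the two failures should have similar tolerances. The designer then has to control the far tail of the response time, and would like to do so with few models.

Li et al. (2026) give a strong reason to expect that few models suffice. They study a sequential binary test with LLMs that differ in accuracy, price and latency, and they charge a penalty $cW^\rho$ for total waiting time $W$. For every fixed pool and every $\rho\ge1$, they prove that switching between two specialists, one per hypothesis, is asymptotically optimal. Their result covers every fixed moment of the waiting time. At the opposite extreme, where the number of queries is fixed in advance, one source attains the optimal error exponent (Hayashi 2009). One might therefore expect two sources to suffice for a deadline that is missed with small probability.

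We show that this expectation is wrong. A policy that switches between two very different specialists can be trapped near the switching point, because a run of errors can pass the belief back and forth between them. Such runs are too rare to affect a moment of $W$ at leading order, but they can determine its tail. Models with intermediate error profiles let the policy move gradually from one specialist to the other, which weakens the trap.

Our contributions are as follows. In each result, the pool is fixed before $\alpha\to0$.

- **A lower bound for every number of models.** Let $\Gamma_k(q)$ be the worst-case asymptotic ratio between the deadline achievable with the best $k$ models and that achievable with the whole pool, at miss probability $\alpha^q$. For $k\ge2$, we prove
$$\Gamma_k(q)\ \ge\ 1+\frac1{\max\{k-1+q,\ k-2+2q\}}.$$
The construction uses identical, deterministic response times.

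- **Matching guarantees.** The bound is exact for $k=2$ and every $q$. For all $k\ge2$, it gives the order of $\Gamma_k(q)-1$, uniformly in $q$. When $q\ge1$, two models have the same worst-case ratio as one. These results rest on a deterministic characterization of the shortest deadline for an arbitrary pool.

- **Pools in which every model is indispensable.** Under an exponential waiting penalty, removing any one model can multiply the optimal cost by nearly $\alpha^{-1/2}$. In the same pools, the sign-based rule that switches between the two specialists has infinite expected cost, although each model used alone has finite cost.

### 1.1 Related Literature

The closest work is Li et al. (2026), whose observation model and stopping rule we adopt. Their assumptions exclude our objectives, so our results mark the limits of their theorem without contradicting it. They also show that an exactly optimal policy may use every LLM. That construction changes with $\alpha$ and concerns exact optimality. Ours keeps the pool fixed and produces a loss in the leading term. Dean et al. (2026) study the related problem of choosing query counts in advance.

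Sequential design of experiments originates with Chernoff (1959); see also Naghshvar and Javidi (2013) and Nitinawarat et al. (2013). For two hypotheses and expected sample size, one experiment per hypothesis is optimal to first order. For a fixed sample size, Hayashi (2009) shows that a single input attains each of the Stein, Chernoff and Hoeffding exponents, and that two inputs attain the Han–Kobayashi exponent. Lalitha and Javidi (2020) study tests that exceed a deadline with exponentially small probability and determine their exponents for a single source. Our deadline criterion is of this type, with an adaptive choice of source. Peng and Cheng (2026) show that, with six hypotheses, deleting one of two experiments with the same Kullback–Leibler divergences can change the order of the second term of the expected sample size. Our losses are first order and occur with two hypotheses.

Several of our tools are borrowed. Keeping one error budget per hypothesis recalls Berlekamp's (1964) analysis of feedback codes. Our converse uses inf-convolution (Lasry and Lions 1986) and a limiting argument in the style of Barles and Souganidis (1991). Smoothing affine functions to obtain large-deviation controls follows Dupuis and Wang (2007). The link between exponential costs and deterministic games is classical (Fleming and McEneaney 1995), and Yilmaz and Zeitouni (2019) study nonconvex Hamiltonians that arise from controlled random walks with exponential costs.

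### 1.2 Organization

Section 2 describes the model. Section 3 characterizes the shortest reliable deadline. Section 4 determines what is lost by keeping only $k$ models. Section 5 treats exponential waiting costs, and Section 6 concludes. All proofs are in the appendix.

## 2. Model

The truth $\theta\in\{A,B\}$ has prior probabilities $\xi_A,\xi_B>0$. Write $\delta=\log(\xi_A/\xi_B)$. LLM $j\in[M]$ costs $c_j>0$ per query and returns the correct label under $\theta$ with probability $\gamma_{j,\theta}\in(1/2,1)$. Its waiting time $T_j\ge0$ has mean $\mu_j>0$. We use the following assumption throughout.

**Assumption 1.** Given the truth and the selected LLM, each output and each waiting time is a fresh draw, independent of the past and of each other. The waiting-time laws do not depend on $\theta$ and are sub-Gaussian.

### 2.1 Admissible Policies

Let $\ell_j$ be the log-likelihood ratio of $A$ against $B$ from one query to LLM $j$, and let $C_\ell$ bound every $|\ell_j|$. The information rates are $I_{j,A}=\mathbb E_A[\ell_j]$ and $I_{j,B}=-\mathbb E_B[\ell_j]$. A subscript on $\mathbb P$ or $\mathbb E$ denotes conditioning on $\theta$; without one, we average over the prior.

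After $t$ queries, let $L_t$ be the cumulative log-likelihood ratio, $X_t=\delta+L_t$ the posterior log-odds, and $W_t$ the elapsed time. A policy chooses each LLM from past outputs, past waiting times and a random seed. It stops at
$$\tau=\inf\{t\ge0:|X_t|\ge H\},\qquad H=\log\frac{1-\alpha}{\alpha}.$$
We write $W=W_\tau$. For nonempty $S\subseteq[M]$, let $\Pi_S(\alpha)$ be the class of such policies that query only models in $S$.

Each LLM enters our analysis through the jointly convex function
$$G_j(s,\lambda)=\mathbb E_B\big[e^{s\ell_j+\lambda T_j}\big]
=\Big[\gamma_{j,A}^{\,s}(1-\gamma_{j,B})^{1-s}+(1-\gamma_{j,A})^s\gamma_{j,B}^{\,1-s}\Big]\,\mathbb E\big[e^{\lambda T_j}\big].$$
A change of measure shows that $G_j(s,\lambda)$ also equals $\mathbb E_A[e^{-(1-s)\ell_j+\lambda T_j}]$.

### 2.2 Two Tail-Sensitive Objectives

For $q>0$, the *shortest reliable deadline* of the subpool $S$ is
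$$D_S(\alpha,q)=\inf\{u\ge0:\ \mathbb P(W>u)\le\alpha^q\text{ for some policy in }\Pi_S(\alpha)\}.$$
This criterion measures latency only. The choice $q=1$ gives late answers and wrong answers the same tolerance.

Our second objective keeps the monetary costs and uses an exponential waiting penalty with a fixed rate $\lambda>0$:
$$\mathcal R_S^*(\alpha)=\inf_{\Pi_S(\alpha)}\ \mathbb E\Big[\sum_{t=1}^{\tau}c_{j_t}+e^{\lambda W}-1\Big].$$

## 3. The Shortest Reliable Deadline

We reduce the deadline problem to a deterministic problem in two variables. Think of two counters, $a$ and $b$. Counter $a$ records how much more bad luck the policy must withstand under $A$, measured in log-probability, and $b$ does the same under $B$. In units of $H$, both start at $q$. Their difference tracks the log-likelihood ratio.

### 3.1 Price Sets

A price vector $p=(p_A,p_B)$ specifies how much delay one unit of each counter can cause. Put $\bar p=p_A+p_B$ and define
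$$\mathcal P_j=\{p\in\mathbb R^2:\ \bar p>0,\ G_j(p_A/\bar p,\ 1/\bar p)\le1\},\qquad \mathcal P_S=\bigcup_{j\in S}\mathcal P_j .$$
Inequalities between vectors are coordinatewise.

**Lemma 1.** *The set $\mathcal P_j$ is nonempty and closed. If $p\in\mathcal P_j$ and $p'\ge p$, then $p'\in\mathcal P_j$. Every $p\in\mathcal P_j$ satisfies $p\ge(\mu_j/I_{j,B},\ \mu_j/I_{j,A})$.*

The two lower bounds are the time-efficiency ratios of Li et al. (2026). The deadline depends on the rest of $\mathcal P_S$ as well, and this union is generally not convex.

For $a,b\ge0$, let
$$h_S(a,b)=\inf_{p\in\mathcal P_S}(p_Aa+p_Bb).$$
This function is concave, nondecreasing and positively homogeneous. By Lemma 1, it is positive away from the origin, and the infimum is attained when $a,b>0$.

### 3.2 A Deterministic Characterization

**Definition 1 (Certificate).** A function $F$ on $\Omega\subseteq\mathbb R^2$ is *$S$-priced* if there is a constant $K$ such that every $z\in\Omega$ has a price $p(z)\in\mathcal P_S$ with $\|p(z)\|\le K$ and
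$$F(z')\le F(z)+p(z)\cdot(z'-z)+K\|z'-z\|^2\qquad\text{for all }z'\in\Omega. \tag{1}$$
A *certificate* for $S$ is an $S$-priced function on $Q=\{(a,b)\in[0,q]^2:|a-b|\le1\}$ such that
$$F(0,b)\ge h_S(1,b),\qquad F(a,0)\ge h_S(a,1)\qquad\text{for }0\le a,b\le\min\{1,q\}. \tag{2}$$

For example, a smooth function on $Q$ is $S$-priced if its gradient always lies in $\mathcal P_S$. Condition (2) reserves enough time to finish the test after one counter runs out.

**Theorem 1 (Shortest reliable deadline).** *For every fixed instance, every nonempty $S$ and every $q>0$, the limit*
$$d_S(q)=\lim_{\alpha\to0}\frac{D_S(\alpha,q)}{\log(1/\alpha)}$$
*exists in $(0,\infty)$ and equals the infimum of $F(q,q)$ over all certificates $F$ for $S$.*

The proof turns a certificate into a policy. At counter state $z$, the policy queries an LLM whose price set contains $p(z)$. The converse extracts a certificate from the optimal miss probabilities. It therefore covers all policies, including those that randomize or react to realized delays.

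## 4. Value of Querying More Than Two LLMs

Define
$$\Gamma_k(q)=\sup\ \min_{1\le|S|\le k}\ \frac{d_S(q)}{d_{[M]}(q)},$$
where the supremum is over all finite instances satisfying Assumption 1. Both the subpool and its policy are chosen optimally. If two LLMs were always asymptotically optimal for deadlines, $\Gamma_2(q)$ would equal $1$.

### 4.1 A Lower Bound

**Theorem 2 (No fixed number of LLMs suffices).** *For every $k\ge2$ and $q>0$,*
$$\Gamma_k(q)\ge1+\frac1{\max\{k-1+q,\ k-2+2q\}}.$$
*The bound holds even if all LLMs have the same deterministic waiting time.*

The construction uses highly accurate LLMs indexed by a fine grid of values $y\in(0,1)$. The price set of model $y$ is close to the quadrant $\{p\ge(y,1-y)\}$. With the whole pool, the gradient of a certificate can slide along the line $p_A+p_B\approx1$. Exhausting both counters then takes time about $q$.

A subpool of $k$ models must leave gaps in the grid. Suppose that $y<y'$ are neighboring retained models and that the policy switches between them. Unfavorable outputs can then spend counter $a$ at price $y'$ and counter $b$ at price $1-y$. The combined price rises to $1+(y'-y)$. Clustering the retained models narrows these gaps, but it leaves the policy without a good specialist for at least one hypothesis. Balancing the two losses gives the bound.

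### 4.2 Tightness of the Lower Bound

**Theorem 3 (Guarantees for small subpools).** *Let $q>0$.*

*(i) The bound of Theorem 2 is exact for two models:*
$$\Gamma_2(q)=1+\frac1{\max\{1+q,\ 2q\}}.$$
*If $q\ge1$, then $\Gamma_1(q)=\Gamma_2(q)$.*

*(ii) For every $k\ge2$,*
$$\Gamma_k(q)\le1+\frac{\min\{2+1/q,\ 11\}}{k}.$$

Since $\Gamma_k(q)\le\Gamma_2(q)\le1+1/q$, the two theorems give
$$\frac1{2(k+q)}\ \le\ \Gamma_k(q)-1\ \le\ \frac{12}{k+q}\qquad(k\ge2,\ q>0).$$
At $q=1$, the worst-case loss from keeping two LLMs is exactly 50%, and $1+1/k\le\Gamma_k(1)\le1+3/k$. Guaranteeing a deadline within a factor $1+\varepsilon$ of the best one thus takes $\Theta(1/\varepsilon)$ models.

The best pair need not consist of the two specialists. For $q\le1$, the proof of part (i) pairs one specialist with an intermediate model. In the pools of Theorem 2 with $q\le1$, the two specialists need nearly twice the optimal deadline under any routing rule; see (B.3).

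## 5. Exponential Waiting Costs May Require All the LLMs

By Theorem 3, two models lose at most a factor of two in the deadline. Under an exponential penalty, the loss can be polynomial in $1/\alpha$.

Fix $\lambda>0$ and write $G_S(s)=\min_{j\in S}G_j(s,\lambda)$. Let $\Delta_S$ be the distance from $1/2$ to the set $\{s:G_S(s)=1\}$, with $\Delta_S=\infty$ if that set is empty. Define
$$\beta_S=\begin{cases}\tfrac12-\Delta_S,& G_S(1/2)\le1,\\[2pt] \tfrac12+\Delta_S,& G_S(1/2)>1.\end{cases}$$

**Theorem 4 (Cost exponent).** *For every fixed instance, every nonempty $S$ and every $\lambda>0$,*
$$\lim_{\alpha\to0}\frac{\log\mathcal R_S^*(\alpha)}{\log(1/\alpha)}=\beta_S\in(0,\infty].$$

Each LLM contributes an open interval $\{s:G_j(s,\lambda)<1\}$, possibly empty. The exponent is small when these intervals together cover a wide neighborhood of $1/2$. One uncovered point near $1/2$ destroys the benefit. Every link in a chain of overlapping intervals can therefore be essential.

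**Theorem 5 (Every LLM can be indispensable).** *Fix $M\ge3$, $\lambda>0$ and $\varepsilon\in(0,1/4)$. There is a pool of $M$ LLMs, with equal query costs and equal deterministic waiting times, such that:*

*(i) $\beta_{[M]}\le\varepsilon$, while $1/2-\varepsilon\le\beta_S<\infty$ for every nonempty $S\ne[M]$;*

*(ii) the sign-based policy, which queries the maximizer of $I_{j,A}$ when $X_t\ge0$ and the maximizer of $I_{j,B}$ otherwise, has infinite expected cost for all small $\alpha$.*

*Conversely, in every instance with $\beta_{[M]}<\infty$, some LLM $j$ has $\beta_{\{j\}}<\beta_{[M]}+1/2$.*

Because costs and waiting times are equal, the policy in (ii) is the one that Li et al. (2026) prove asymptotically optimal for every power penalty.

Our worst-case constructions use accuracies very close to one. The next example shows the effect with less extreme parameters.

**Example 1.** Let every query take one unit of time, and let $e^\lambda=20/13$. Consider three LLMs, with interval endpoints rounded to three decimals.

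| LLM | $\gamma_{j,A}$ | $\gamma_{j,B}$ | $\{s:G_j(s,\lambda)<1\}$ | Role |
|---|---|---|---|---|
| 1 | 0.999 | 0.6 | (0.196, 0.484) | $B$-specialist |
| 2 | 0.9 | 0.9 | (0.315, 0.685) | intermediate |
| 3 | 0.6 | 0.999 | (0.516, 0.804) | $A$-specialist |

The cost exponent is about $0.196$ with all three models, $0.315$ with the best pair, and $0.516$ with the two specialists routed optimally. $\square$

## 6. Conclusion

The number of LLMs worth keeping depends on how delay is measured. Two suffice asymptotically for every power penalty. For a deadline missed with probability $\alpha^q$, no fixed number suffices, and the worst-case relative loss from keeping $k\ge2$ models has order $1/(k+q)$. Under an exponential penalty, every model in an arbitrarily large pool can be needed to attain the optimal growth exponent.

We have determined $\Gamma_2(q)$ exactly. For $k\ge3$, our bounds on $\Gamma_k(q)-1$ match only up to a constant factor, and we do not know whether Theorem 2 is exact.

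---

# Appendix

## A. Omitted Proofs in Section 3

### A.1 Proof of Lemma 1

Since $G_j(1/2,0)<1$, the point $(t,t)$ lies in $\mathcal P_j$ for large $t$.

Let $p\in\mathcal P_j$, $s=p_A/\bar p$ and $\lambda=1/\bar p$. Jensen's inequality, applied to the two expectations representing $G_j$, gives $\lambda\mu_j\le sI_{j,B}$ and $\lambda\mu_j\le(1-s)I_{j,A}$. These are the stated lower bounds. They keep $\bar p$ away from zero, so continuity of $G_j$ shows that $\mathcal P_j$ is closed.

Finally, $\{G_j\le1\}$ is convex and contains $(1,0)$ and $(0,0)$. Increasing $p_A$ moves $(s,\lambda)$ along the segment toward $(1,0)$, and increasing $p_B$ moves it along the segment toward $(0,0)$. Both moves preserve membership. $\square$

### A.2 Supporting Results

Let $\varrho=\max_jG_j(1/2,0)<1$. Extend any policy arbitrarily beyond $\tau$, so that $\mathbb E_B[e^{L_t/2}]\le\varrho^t$. On $\{\tau>t\}$, both $1$ and $e^{L_t}$ are at most $e^{(H+|\delta|)/2}e^{L_t/2}$. Hence every policy satisfies
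$$\mathbb P_\theta(\tau>t)\le e^{(H+|\delta|)/2}\varrho^t,\qquad\theta\in\{A,B\}. \tag{A.1}$$
In particular, $\mathbb E[\tau]=O(H)$ uniformly over policies. Changing measure at $\tau$ gives, for every nonnegative function $f$,
$$\mathbb E[f(W)]=\xi_B\,\mathbb E_B\big[(1+e^{X_\tau})f(W)\big]. \tag{A.2}$$

**Lemma A.1.** *Let $F$ be $S$-priced on a bounded set $\Omega$. Then $F$ is Lipschitz. If $z'\le z$ and the segment joining them lies in $\Omega$, then $F(z)\ge F(z')+h_S(z-z')$.*

*Proof.* Applying (1) in both directions gives the Lipschitz property. Now divide the segment from $z$ to $z'$ into $N$ equal steps. By (1), each step lowers $F$ by at least $h_S(z-z')/N-K\|z-z'\|^2/N^2$. Sum over the steps and let $N\to\infty$. $\square$

Moving in direction $(-1,-1)$ to an axis and using (2) shows that every certificate is nonnegative. Certificates exist: take $F(a,b)=p\cdot(a+1,b+1)$ for any $p\in\mathcal P_S$. Lemma A.1 also gives $F(q,q)\ge q\,h_S(1,1)$. Thus the infimum in Theorem 1 is positive and finite.

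### A.3 Proof of Theorem 1: Achievability

Fix a certificate $F$ and $\varepsilon>0$, and put $n=(1+\varepsilon)H$. Take $H$ large enough that $|L_t|\le H+|\delta|+C_\ell\le n$ for all $t\le\tau$. The admissible pairs $(z,p(z))$ in Definition 1 form a compact set, so we may take $z\mapsto p(z)$ to be Borel.

**Step 1: The policy.** The policy maintains counters $Z_t=(a_t,b_t)$, with $Z_0=(qn,qn)$. In each round it selects a price $p\in\mathcal P_S$ and queries some $j\in S$ with $p\in\mathcal P_j$. Let $s=p_A/\bar p$ and $\lambda=1/\bar p$. After observing the increment $\ell$ and the waiting time $T$, it computes
$$\tilde a=a_{t-1}+(1-s)\ell-\lambda T,\qquad \tilde b=b_{t-1}-s\ell-\lambda T.$$
It obtains $Z_t$ by subtracting $(\max\{\tilde a,\tilde b\}-qn)_+$ from both coordinates. Therefore
$$a_t-b_t=L_t,\qquad a_t,b_t\le qn,\qquad p\cdot(Z_t-Z_{t-1})\le-T. \tag{A.3}$$
Since $0<s<1$ and $\lambda\le1/h_S(1,1)$, we also have $\|Z_t-Z_{t-1}\|=O(1+T)$.

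Let $\nu$ be the first round at which a counter is nonpositive, with $\nu=\infty$ if there is none. At states $Z_t$ with $t<\nu$, we have $Z_t/n\in Q$, and the policy uses the price $p(Z_t/n)$. From $Z_\nu$ onward it uses a single price. If $a_\nu\le0<b_\nu$, this price is chosen from a countable dense subset of $\mathcal P_S$ so that
$$p\cdot(1,b_\nu/n)\le h_S(1,b_\nu/n)+\varepsilon.$$
The case $b_\nu\le0<a_\nu$ is symmetric. If both counters are nonpositive, any price is used.

**Step 2: A good event.** We work under $B$; the argument under $A$ exchanges the two counters. Since $G_j(s,\lambda)\le1$, the conditional mean of $e^{-\tilde b}$ is at most $e^{-b_{t-1}}$. Also $b_t=\min\{\tilde b,\ qn,\ qn-L_t\}$, so
$$e^{-b_t}\le e^{-\tilde b}+e^{-qn}(1+e^{L_t}).$$
Using $\mathbb E_B[e^{L_t}]=1$, we obtain $\mathbb E_B[e^{-b_{t\wedge\tau}}]\le(2t+1)e^{-qn}$.

Let $E$ be the event that $\tau\le\lceil n^{3/2}\rceil$, that every waiting time up to round $\tau$ is at most $n^{2/3}$, and that $b_t>0$ for all $t\le\tau$. By (A.1), the sub-Gaussian tails, Markov's inequality and a union bound,
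$$\mathbb P_B(E^c)\le O(n^3)e^{-qn}+e^{-\Omega(n^{4/3})}\le\alpha^q$$
for small $\alpha$.

**Step 3: The waiting time on $E$.** Let $t_0=\min\{\nu-1,\tau\}$. On $E$,
$$\frac1n\sum_{t\le\tau}\|Z_t-Z_{t-1}\|^2=O(n^{1/2}+n^{-1/3}W).$$
Summing (1) over the first $t_0$ rounds and using (A.3) gives
$$W_{t_0}\le nF(q,q)-nF(Z_{t_0}/n)+O(n^{1/2}+n^{-1/3}W). \tag{A.4}$$

We claim that
$$W-W_{t_0}\le nF(Z_{t_0}/n)+\varepsilon n+O(n^{2/3}). \tag{A.5}$$
If $t_0=\tau$, this follows from $F\ge0$. Otherwise $\nu\le\tau$, and on $E$ we have $a_\nu\le0<b_\nu\le n\min\{1,q\}$. We also have $b_\tau>0$ and $a_\tau=b_\tau+L_\tau\ge-n$. By (A.3) and (2),
$$W-W_\nu\le p\cdot(Z_\nu-Z_\tau)\le p_An+p_Bb_\nu\le nF(0,b_\nu/n)+\varepsilon n.$$
Round $\nu$ takes time at most $n^{2/3}$, and $Z_{\nu-1}$ is within $O(n^{2/3})$ of $(0,b_\nu)$. Since $F$ is Lipschitz, (A.5) follows.

Adding (A.4) and (A.5) gives $W\le n(F(q,q)+2\varepsilon)$ on $E$ for large $n$. As $\varepsilon$ is arbitrary, $\limsup_{\alpha\to0}D_S(\alpha,q)/H\le F(q,q)$. $\square$

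### A.4 Proof of Theorem 1: Converse

Let $d=\liminf_{\alpha\to0}D_S(\alpha,q)/H$, and work along a sequence attaining this limit. We construct certificates whose values at $(q,q)$ are at most $d/(1-\varepsilon)$, for every $\varepsilon\in(0,1)$.

**Step 1: The optimal miss probability.** For policies that use $S$ and start from log-odds $x$, define
$$U(x,u)=\inf\ \mathbb E_B\big[(1+e^{X_\tau})\mathbf 1\{W>u\}\big].$$
This function is nonincreasing in $u$. It equals $1+e^x$ if $u<0$, and it vanishes if $u\ge0$ and $|x|\ge H$. Conditioning on the seed and the first query gives
$$U(x,u)\ge\min_{j\in S}\mathbb E_B\big[U(x+\ell_j,u-T_j)\big]\qquad(|x|<H). \tag{A.6}$$

Fix $j\in S$ and $\lambda_0>0$ with $G_j(1/2,\lambda_0)\le1$. When only $j$ is queried, $e^{X_t/2+\lambda_0W_t}$ is a supermartingale under $B$. For $|x|<H$ we have $1+e^{X_\tau}\le2e^{(H+C_\ell)/2}e^{X_\tau/2}$. It follows that $U(x,u)\le2e^{H+C_\ell-\lambda_0u}$ for every $x$ and every $u\ge0$. Hence
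$$\Phi_H(a,b)=\inf\{u\ge0:U(a-b,u)\le e^{-b}\}$$
is finite on $\mathbb R^2$. Moreover, for some constant $C_0$ and all large $H$, we have $0\le\Phi_H(Hz)\le C_0H$ whenever $z\le(q,q)$.

Put $b_0=q\log(1/\alpha)+\log\xi_B$. By (A.2),
$$\Phi_H(b_0+\delta,b_0)\le D_S(\alpha,q),\qquad (b_0+\delta,b_0)/H\to(q,q). \tag{A.7}$$

**Step 2: Regularization.** Fix $\varepsilon\in(0,1)$, and define
$$\Omega=\{(a,b):|a-b|\le1,\ 0\le\max\{a,b\}\le q\},\qquad\Omega_\varepsilon=(1-\varepsilon)\Omega+\varepsilon(q,q).$$
Let $\eta=\varepsilon\min\{1,q\}$ and $K=16(C_0+1)/\eta^2$. For $z\in\Omega_\varepsilon$, set
$$F_H(z)=\inf_{y\in\mathbb R^2}\big\{\Phi_H(Hy)/H+K\|z-y\|^2\big\}.$$
Then $0\le F_H\le C_0$. Every $y=(y_1,y_2)$ that comes within $1$ of the infimum has $\|z-y\|\le\eta/4$, and therefore
$$|y_1-y_2|\le1-\eta/2,\qquad\max\{y_1,y_2\}\ge\eta/2. \tag{A.8}$$
In particular, the functions $F_H$ are uniformly Lipschitz on $\Omega_\varepsilon$. Along a subsequence they converge uniformly to some $F\ge0$. By (A.7), $F(q,q)\le d$.

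**Step 3: The limit is $S$-priced.** Fix $z\in\Omega_\varepsilon$. Choose $y_H$ within $H^{-2}$ of the infimum, and put $p_H=2K(z-y_H)$. Along a further subsequence, $p_H\to p$ with $\|p\|\le K$. Using $y_H$ as a candidate in the definition of $F_H(z')$ and passing to the limit gives (1) with $p(z)=p$. It remains to show that $p\in\mathcal P_S$.

Write $(a,b)=Hy_H$, $x=a-b$ and $u=\Phi_H(a,b)+1/H$. Comparing $y_H$ with $y_H+v/H$ gives, for every $v\in\mathbb R^2$,
$$\Phi_H((a,b)+v)\ge u+p_H\cdot v-(K\|v\|^2+2)/H. \tag{A.9}$$
We have $U(x,u)\le e^{-b}$, and $|x|<H$ by (A.8). By (A.6), along a further subsequence a fixed $j\in S$ satisfies
$$\mathbb E_B\big[e^bU(x+\ell_j,u-T_j)\big]\le1. \tag{A.10}$$

Fix a realization $(\ell,T)$ and a real number $r$ with $\bar p\,r<p_A\ell+T$. Taking $v=(\ell-r,-r)$ in (A.9) shows that $\Phi_H(a+\ell-r,b-r)>u-T$ for large $H$. We claim that
$$e^bU(x+\ell,u-T)>e^r\qquad\text{for large }H.$$
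When $u-T\ge0$, this follows from the definition of $\Phi_H$. When $u-T<0$, the left side equals $e^b+e^{a+\ell}$, which tends to infinity by (A.8).

Fatou's lemma and (A.10) now give
$$\mathbb E_B\big[\sup\{e^r:\ \bar p\,r<p_A\ell_j+T_j\}\big]\le1,$$
where an empty supremum is zero. The event $\{p_A\ell_j+T_j>0\}$ has positive probability, because $\ell_j$ takes both signs and is independent of $T_j$. If $\bar p\le0$, the supremum would be infinite on that event. Hence $\bar p>0$, and the display reads $G_j(p_A/\bar p,1/\bar p)\le1$. Thus $p\in\mathcal P_j$.

**Step 4: The boundary conditions.** The function
$$\tilde F(z)=\frac{F((1-\varepsilon)z+\varepsilon(q,q))}{1-\varepsilon}$$
is nonnegative and $S$-priced on $\Omega\supseteq Q$. For $0\le b\le\min\{1,q\}$, the segment from $(0,b)$ to $(-1,0)$ lies in $\Omega$. Lemma A.1 therefore gives $\tilde F(0,b)\ge h_S(1,b)$. The other half of (2) is symmetric. The restriction of $\tilde F$ to $Q$ is thus a certificate, and $\tilde F(q,q)\le d/(1-\varepsilon)$.

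Together with Section A.3 and $H\sim\log(1/\alpha)$, this proves the theorem. $\square$

## B. Omitted Proofs in Section 4

### B.1 Supporting Results

**Lemma B.1.** *Let $F_1,F_2$ be affine functions such that the segment joining their gradients lies in $\mathcal P_S$. Suppose that $F_1$ satisfies the first inequality in (2) and $F_2$ satisfies the second. Then $d_S(q)\le\max_iF_i(q,q)$. In particular, every $p\in\mathcal P_j$ satisfies*
$$d_{\{j\}}(q)\le q\bar p+\max\{p_A,p_B\}. \tag{B.1}$$

*Proof.* The smooth function $\varepsilon\log(e^{F_1/\varepsilon}+e^{F_2/\varepsilon})$ dominates both $F_i$, and its gradient lies on the segment. It is therefore a certificate. Let $\varepsilon\to0$. For (B.1), take $F_1=p\cdot(a+1,b)$ and $F_2=p\cdot(a,b+1)$. $\square$

**Lemma B.2.** *Write $d=d_S(q)$, $h=h_S$ and $h_0=\min\{h(1,0),h(0,1)\}>0$.*

*(i) We have $d\ge h(q+1,q)$ and $d\ge h(q,q+1)$. In particular, $d\ge q\,h(1,1)$.*

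*(ii) If $q\le1$, $p\ge0$ and $p\notin\mathcal P_S$, then*
$$d\ge\min\{q\bar p+h_0,\ \ qp_A+h(1,q),\ \ qp_B+h(q,1)\}.$$

*(iii) If $q\ge1$, $p\ge0$ and $p\notin\mathcal P_S$, then*
$$d\ge\min\big\{q\bar p+h_0,\ \ \min\{p_A,p_B\}+q\min\{\bar p,h(1,1)\}\big\}.$$

*Proof.* By Theorem 1, it suffices to bound $F(q,q)$ for an arbitrary certificate $F$.

For (i), apply Lemma A.1 between $(q,q)$ and $(0,q/(q+1))$, and use (2) and homogeneity:
$$F(q,q)\ge h\Big(1,\frac q{q+1}\Big)+h\Big(q,\frac{q^2}{q+1}\Big)=h(q+1,q).$$
The other inequality is symmetric.

For (ii) and (iii), let $z=(a,b)$ minimize $F(z)-p\cdot z$ over $Q$. Suppose that $a>(b-1)_+$ and $b>(a-1)_+$. Then either coordinate can be decreased by a small $t>0$ without leaving $Q$. Minimality and (1) give
$$-tp_A\le F(a-t,b)-F(a,b)\le-t\,p_A(z)+Kt^2,$$
and likewise for the second coordinate. Thus $p(z)\le p$, so $p\in\mathcal P_S$ by Lemma 1. This is a contradiction.

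By symmetry, we may therefore assume that $a=(b-1)_+$. Minimality gives
$$F(q,q)\ge p\cdot((q,q)-z)+F(z).$$

If $b\le1$, the right side is at least $qp_A+(q-b)p_B+h(1,b)$. This expression is concave in $b$, so it is smallest at $b=0$ or at $b=\min\{1,q\}$. At $b=0$ it is at least $q\bar p+h_0$. For $q\le1$, its value at $b=q$ completes the proof of (ii).

If $1\le b\le q$, then $F(b-1,b)\ge F(0,1)+(b-1)h(1,1)\ge b\,h(1,1)$. The resulting lower bound on $F(q,q)$ is
$$p_A+(q-b)\bar p+b\,h(1,1)\ \ge\ p_A+q\min\{\bar p,h(1,1)\}.$$
At $b=1$, this also bounds the remaining endpoint of the previous case. This proves (iii). $\square$

For $x,y\in(0,1)$ and $N\ge1$, let $\mathsf L_N(y,x)$ be the LLM with
$$T\equiv N,\qquad\gamma_A=1-e^{-N/y},\qquad\gamma_B=1-e^{-N/x}.$$
Both accuracies lie in $(1/2,1)$.

**Lemma B.3.** *Every price of $\mathsf L_N(y,x)$ satisfies $p\ge(y,x)$. As $N\to\infty$, we have $G(p_A/\bar p,1/\bar p)\to0$ locally uniformly on $\{p_A>y,\ p_B>x\}$. Moreover, $I_B/N\to1/y$ and $I_A/N\to1/x$.*

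*Proof.* We have
$$I_B=\gamma_B\log\frac{\gamma_B}{1-\gamma_A}+(1-\gamma_B)\log\frac{1-\gamma_B}{\gamma_A}\le\frac Ny,$$
and the same formula gives $I_B/N\to1/y$. The statements for $I_A$ are symmetric. Lemma 1 now gives $p\ge(y,x)$. Finally,
$$G(p_A/\bar p,1/\bar p)\le e^{N(1-p_B/x)/\bar p}+e^{N(1-p_A/y)/\bar p}.\qquad\square$$

### B.2 Proof of Theorem 2

**Step 1: The whole pool.** Take $M\ge k$ and put $\omega=1/(M+1)$. The pool consists of the models $\mathsf L_N(j\omega,1-j\omega)$ for $j\in[M]$. By Lemma B.3, we can fix $N$ so large that $(j\omega+\omega,\ 1-j\omega+\omega)\in\mathcal P_j$ for every $j$.

Each $t\in[0,1]$ is within $\omega$ of some $j\omega$. Hence $\mathcal P_{[M]}$ contains the segment from $p=(2\omega,1+2\omega)$ to $p'=(1+2\omega,2\omega)$. Lemma B.1 with $F_1=p\cdot(a+1,b)$ and $F_2=p'\cdot(a,b+1)$ gives
$$d_{[M]}(q)\le q+(4q+2)\omega. \tag{B.2}$$

**Step 2: An arbitrary subpool.** Adding models cannot lengthen the deadline, so assume that $|S|=k$. Let $y_1<\dots<y_k$ be the retained grid values. Put $w_i=y_{i+1}-y_i$ and $v=d_S(q)-q$. By symmetry, assume that $y_1\le1-y_k$. Lemma B.3 gives
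$$h_S(a,b)\ge\min_i\{y_ia+(1-y_i)b\}.$$
Thus $h_0\ge y_1$ and $h_S(1,1)\ge1$, and Lemma B.2(i) yields $y_1\le1-y_k\le v$.

For each $i<k$ and each small $\varepsilon>0$, the point $(y_{i+1}-\varepsilon,\ 1-y_i-\varepsilon)$ lies outside $\mathcal P_S$. Indeed, its second coordinate is too small for the first $i$ retained models, and its first coordinate is too small for the others. We apply Lemma B.2 to this point and let $\varepsilon\to0$.

**Case $q\le1$.** The three terms in Lemma B.2(ii) are at least
$$q+qw_i+y_1,\qquad q+q(y_{i+1}-y_1)+y_1,\qquad q+q(y_k-y_i)+1-y_k,$$
respectively. The first of these is the smallest, so
$$v\ge qw_i+y_1\qquad(1\le i<k). \tag{B.3}$$
Since $(k-1)/q\ge1$,
$$1=y_1+\sum_iw_i+(1-y_k)\le y_1+\frac{(k-1)(v-y_1)}q+v\le\frac{(k-1+q)\,v}{q}.$$
Hence $v/q\ge1/(k-1+q)$.

**Case $q\ge1$.** Lemma B.2(iii) gives
$$v\ge\min\{qw_i+y_1,\ y_{i+1},\ 1-y_i\}\qquad(1\le i<k). \tag{B.4}$$
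We claim that $v/q\ge1/(k-2+2q)$. This is immediate if $v\ge1/2$, so suppose that $v<1/2$.

Since $1-y_1>v$ and $qw_1+y_1\ge y_2$, inequality (B.4) with $i=1$ forces $y_2\le v$. Also $y_k\ge1-v$. Hence the $k-2$ intervals $[y_i,y_{i+1}]$ with $i\ge2$ cover $(v,1-v)$. Any of them that meets $(v,1-v)$ has $y_{i+1}>v$ and $1-y_i>v$, so (B.4) bounds its length by $v/q$. Therefore $1-2v\le(k-2)v/q$, which proves the claim.

**Step 3: Conclusion.** In both cases,
$$d_S(q)\ge q\Big(1+\frac1{\max\{k-1+q,\ k-2+2q\}}\Big).$$
Divide by (B.2) and let $M\to\infty$. $\square$

### B.3 Proof of Theorem 3

Fix an instance and write $d=d_{[M]}(q)$, $h=h_{[M]}$ and $\mathcal P=\mathcal P_{[M]}$. In view of Theorem 2 and the inequality $\Gamma_1\ge\Gamma_2$, only upper bounds are needed.

**Part (i) for $q\le1$.** Put $c=d/(1+q)$, $m=(c/q,c)$ and $m'=(c,c/q)$. Note that $q\bar m=d$.

We first show that $m$ or $m'$ belongs to $\mathcal P$. Suppose that $m\notin\mathcal P$ and apply Lemma B.2(ii) to $m$. Its first term exceeds $d$, so
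$$h(1,q)\le d-c=qc\le c\qquad\text{or}\qquad h(q,1)\le d-qc=c.$$
In the second case, a minimizing price is at most $m$, which contradicts $m\notin\mathcal P$. In the first case, a minimizing price is at most $m'$, so $m'\in\mathcal P$.

By symmetry, assume that $m\in\mathcal P$. Let $p$ attain $h(q+1,q)\le d$. Then $p_A\le c$ and $p_A+qp_B\le d$. Let $S$ consist of a model with price $m$ and a model with price $p$. Define
$$F_1(a,b)=m_Aa+\max\{p_B,m_B\}\,b+p_A,\qquad F_2(a,b)=m\cdot(a,b+1).$$
Both gradients dominate $m$, so the segment joining them lies in $\mathcal P_S$. Moreover, $F_1(0,b)\ge p\cdot(1,b)$ and $F_2(a,0)=m\cdot(a,1)$. Finally,
$$F_1(q,q)=\max\{c+p_A+qp_B,\ d+p_A\}\le d+c,\qquad F_2(q,q)=d+c.$$
Lemma B.1 gives $d_S(q)\le d+c=d\,(1+1/(1+q))$.

**Part (i) for $q\ge1$.** Put $c=d/(2q)$. If $(c,c)\in\mathcal P$, then (B.1) provides a single model with deadline coefficient at most $d+c$.

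Otherwise, apply Lemma B.2(iii) to $(c,c)$. Its first term exceeds $d$, so $d\ge c+\min\{d,\ q\,h(1,1)\}$. This forces $q\,h(1,1)\le d-c$. Applying (B.1) to a price that attains $h(1,1)$ gives a single model $j$ with
$$d_{\{j\}}(q)\le(q+1)h(1,1)\le d\Big(1+\frac1q\Big)\Big(1-\frac1{2q}\Big)\le d\Big(1+\frac1{2q}\Big).$$

**Part (ii).** Let $p^0$ attain $h(1,1)$. Fix an integer $n\ge1$ and put $\omega=h(1,1)/n$. By Lemma B.2(i), $q\omega\le d/n$.

For $\theta\in\{A,B\}$ and $t>0$, let $p^{\theta,t}$ minimize the other coordinate over $\{p\in\mathcal P:p_\theta\le t\}$, whenever this set is nonempty. The minimum is attained by Lemma 1. Retain $p^0$, together with the points $p^{\theta,i\omega}$ for integers $i\ge1$ with $i\omega<p^0_\theta$. The number of retained prices is at most
$$\lceil p^0_A/\omega\rceil+\lceil p^0_B/\omega\rceil-1\le n.$$
Let $S$ contain one model for each retained price. We claim that
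$$p+(\omega,\omega)\in\mathcal P_S\qquad\text{for every }p\in\mathcal P. \tag{B.5}$$
This is clear if $p+(\omega,\omega)\ge p^0$. Otherwise $p_\theta+\omega<p^0_\theta$ for some $\theta$. Choose $i$ with $p_\theta<i\omega\le p_\theta+\omega$. Then $p^{\theta,i\omega}$ was retained and is at most $p+(\omega,\omega)$.

By (B.5), if $F$ is a certificate for $[M]$, then $F+\omega(a+b+1)$ is a certificate for $S$. Taking $n=k$ gives
$$d_S(q)\le d+(2q+1)\omega\le d\Big(1+\frac{2+1/q}{k}\Big).$$

For the bound that is uniform in $q$, fix an integer $r\ge1$ and also retain $p^{\theta,\,id/r}$ for $\theta\in\{A,B\}$ and $1\le i\le r$. For $0\le b\le q$, we have $h(1,b)<h(q+1,q)\le d$. The infimum defining $h(1,b)$ may therefore be restricted to prices with $p_A\le d$. Rounding $p_A$ up to a multiple of $d/r$ shows that
$$h_S(1,b)\le h(1,b)+d/r.$$
The same argument applies to $h_S(a,1)$. Hence $F+\omega(a+b)+d/r$ is a certificate for the enlarged subpool, and
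$$|S|\le n+2r,\qquad d_S(q)\le d\,(1+2/n+1/r).$$
For $k\ge11$, take $r=\lfloor k/4\rfloor$ and $n=2r$. The relative loss is at most $2/r\le8/(k-3)\le11/k$. For $2\le k\le11$, part (i) gives $\Gamma_k(q)\le2\le1+11/k$. $\square$

## C. Omitted Proofs in Section 5

### C.1 Supporting Results

For a continuous function $\varphi$, put
$$V_t=e^{\varphi(X_t)+\lambda W_t},\qquad J_j(x)=\mathbb E_B\big[e^{\varphi(x+\ell_j)-\varphi(x)+\lambda T_j}\big].$$

**Lemma C.1.** *If every query satisfies $J_{j_t}(X_{t-1})\le1$, then $\mathbb E_B[V_\tau]\le e^{\varphi(\delta)}$. If every query satisfies $J_{j_t}(X_{t-1})\ge1$ and $\mathbb E_B[e^{\lambda W}]<\infty$, then $\mathbb E_B[V_\tau]\ge e^{\varphi(\delta)}$.*

*Proof.* In the first case, $V_{t\wedge\tau}$ is a nonnegative supermartingale, and Fatou's lemma applies. In the second, it is a submartingale dominated by a constant multiple of $e^{\lambda W}$, and dominated convergence applies. $\square$

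We use two families of functions $\varphi$. Below, $\lesssim$ and $\asymp$ hide constants that do not depend on $\alpha$ or on the policy. Recall that $H\le|X_\tau|\le H+C_\ell$ for small $\alpha$.

For $\varphi(x)=sx$ with $s\in(0,1)$, we have $J_j=G_j(s,\lambda)$ and
$$e^{\min\{s,1-s\}H}\ \lesssim\ (1+e^{X_\tau})e^{-\varphi(X_\tau)}\ \lesssim\ e^{\max\{s,1-s\}H}. \tag{C.1}$$

For $\varphi(x)=x/2+\zeta\sqrt{x^2+R^2}$ with fixed $\zeta\in\mathbb R$ and $R>0$, we have $|\varphi'-1/2|\le|\zeta|$ and $|\varphi''|\le|\zeta|/R$. Consequently,
$$\big|\log J_j(x)-\log G_j(\varphi'(x),\lambda)\big|\le\frac{|\zeta|C_\ell^2}{2R},\qquad(1+e^{X_\tau})e^{-\varphi(X_\tau)}\asymp e^{(1/2-\zeta)H}. \tag{C.2}$$

### C.2 Proof of Theorem 4

By convexity, $G_j(s,0)\ge1$ for $s\notin(0,1)$. Thus $G_S>1$ outside $(0,1)$, which implies $\beta_S>0$. Expected query costs are $O(H)$ by (A.1). In view of (A.2), it suffices to find the exponent of
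$$\mathcal V=\inf_{\Pi_S(\alpha)}\mathbb E_B\big[(1+e^{X_\tau})e^{\lambda W}\big].$$
Policies with infinite value satisfy all the lower bounds below trivially.

**Step 1: Linear functions.** Suppose that $\Delta_S<\infty$, and choose $s$ with $G_S(s)=1$ and $|s-1/2|=\Delta_S$. Every $j\in S$ has $G_j(s,\lambda)\ge1$, and some $j\in S$ has equality. Apply the second part of Lemma C.1 to an arbitrary policy, and the first part to the policy that always queries this $j$. With (C.1), we obtain
$$e^{(1/2-\Delta_S)H}\ \lesssim\ \mathcal V\ \lesssim\ e^{(1/2+\Delta_S)H}. \tag{C.3}$$
This settles the case $G_S(1/2)=1$.

**Step 2: The case $G_S(1/2)<1$.** Here $\Delta_S<\infty$. Fix $\zeta\in(0,\Delta_S)$. The maximum of $G_S$ on $[1/2-\zeta,1/2+\zeta]$ is below $1$. At log-odds $x$, query a model that minimizes $G_j(\varphi'(x),\lambda)$. For large fixed $R$, (C.2) gives $J_j(x)\le1$, and hence $\mathcal V\lesssim e^{(1/2-\zeta)H}$. Letting $\zeta\uparrow\Delta_S$ matches the lower bound in (C.3).

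**Step 3: The case $G_S(1/2)>1$.** Fix $\zeta\in(-\Delta_S,0)$. The minimum of $G_S$ on $[1/2-|\zeta|,1/2+|\zeta|]$ exceeds $1$. For large fixed $R$, (C.2) gives $J_j(x)\ge1$ for all $j\in S$ and all $x$. Hence $\mathcal V\gtrsim e^{(1/2+|\zeta|)H}$. Letting $|\zeta|\uparrow\Delta_S$ matches the upper bound in (C.3) when $\Delta_S$ is finite, and gives an infinite exponent otherwise. $\square$

### C.3 Proof of Theorem 5

After a change of time unit, we may assume that $\lambda=1$.

**Part (i).** Choose points $s_1<\dots<s_M$ in $(1/2-\varepsilon,1/2+\varepsilon)$ with $s_2=1/2$. Choose intervals $(l_j,r_j)$ with $l_1=\varepsilon/2$, $r_M=1-\varepsilon/2$ and
$$s_j<l_{j+1}<r_j<s_{j+1}\qquad(1\le j<M).$$
These intervals cover $[\varepsilon,1-\varepsilon]$, and $s_j\in[l_i,r_i]$ only when $i=j$.

Let LLM $j$ be $\mathsf L_N(l_j,1-r_j)$, with unit query cost. Apply Lemma B.3 with $p=(s,1-s)$. It shows that $G_j(s,1)>1$ for $s\notin[l_j,r_j]$, and that $G_j(s,1)\to0$ locally uniformly on $(l_j,r_j)$. By compactness, we can fix $N$ so large that $G_{[M]}<1$ on $[\varepsilon,1-\varepsilon]$. Then $\beta_{[M]}\le\varepsilon$.

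It also follows that $G_j(s_j,1)<1$ for every $j$, so $\beta_S<\infty$ for every nonempty $S$. Now suppose that $j\notin S$, so that $G_S(s_j)>1$. If $G_S(1/2)>1$, then $\beta_S>1/2$. Otherwise, $G_S$ takes the value $1$ between $1/2$ and $s_j$, and $\beta_S\ge1/2-\varepsilon$.

**Part (ii).** By Lemma B.3, for large $N$, model $M$ uniquely maximizes $I_{j,A}$ and model $1$ uniquely maximizes $I_{j,B}$. We take $N$ large enough for this as well. Since $r_1<1/2<l_M$, convexity in $s$ gives
$$G_M(s,1)\ge G_M(\tfrac12,1)>1\quad(s\le\tfrac12),\qquad G_1(s,1)\ge G_1(\tfrac12,1)>1\quad(s\ge\tfrac12). \tag{C.4}$$

Let $\pi_0>0$ be the smallest probability of any output under $B$, and let $\ell_0>0$ be the smallest absolute log-likelihood increment. Choose $\zeta<-1$ such that $\pi_0e^{\ell_0(|\zeta|-1)/2}\ge1$, and put $\varphi(x)=x/2+\zeta\sqrt{x^2+R^2}$. Then $\varphi'\le1/2$ on $x\ge0$ and $\varphi'\ge1/2$ on $x<0$. By (C.2) and (C.4), we can fix $R$ so that the model $j$ selected by the sign-based policy always has $J_j(x)\ge1$.

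We claim that, if $H\ge R+2C_\ell$, then for every $|x|<H$,
$$\mathbb E_B\big[e^{\varphi(x+\ell_j)-\varphi(x)+T_j}\,\mathbf 1\{|x+\ell_j|<H\}\big]\ge1. \tag{C.5}$$
If $|x|<H-C_\ell$, the indicator always equals one, and (C.5) is the inequality $J_j(x)\ge1$. Otherwise, consider only the output that moves the log-odds toward zero. Its probability is at least $\pi_0$. The absolute log-odds stay at least $R$ during this move, so $\varphi$ increases by at least $\ell_0(|\zeta|-1)/2$. The choice of $\zeta$ now gives (C.5).

Iterating (C.5) from $|\delta|<H$ yields $\mathbb E_B[V_t\mathbf 1\{\tau>t\}]\ge e^{\varphi(\delta)}$ for all $t$. The left side is at most a constant times $\mathbb E_B[e^W\mathbf 1\{\tau>t\}]$, which would tend to zero if $\mathbb E_B[e^W]$ were finite. The expected cost is therefore infinite.

**The converse.** Consider any instance with $\beta_{[M]}<\infty$. If $G_{[M]}(1/2)\le1$, a model $j$ attaining this minimum has $\beta_{\{j\}}\le1/2<\beta_{[M]}+1/2$. Otherwise, let $s$ be a solution of $G_{[M]}(s)=1$ nearest to $1/2$. A model $j$ with $G_j(s,\lambda)=1$ has $\beta_{\{j\}}\le1/2+|s-1/2|=\beta_{[M]}$. $\square$
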